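\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Post}{Postulate}

\title{How many hidden states does it take\\ to fake an additive noise model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $Y$ is a function of $X$ plus independent noise, a common rule infers that $X$ causes $Y$. Janzing and Steudel justified this rule by showing that the hypothesis $Y\to X$ needs mechanisms that share algorithmic information. We ask whether the justification survives when the rival hypothesis may also use a hidden confounder with $k$ states, its mechanisms being otherwise arbitrary.

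For noise on an abelian group of order $m$ we find the exact threshold. For almost every additive noise model, a rival with algorithmically independent mechanisms exists if and only if $k$ is at least the number of values of the regression function. For surjective regression functions we also find the exact cost below the threshold: the rival's mechanisms have to be coordinated through $m-k$ real parameters of the observed distribution. Thus each additional hidden state saves one parameter. This saving is already achieved by arbitrarily weak confounders.

The lower bound combines Rosenlicht's theorem on zero-free algebraic functions with a general result that turns algorithmic independence of mechanisms into a question about product sets of solutions of polynomial equations.
\end{abstract}

\section{Additive noise models and hidden common causes}

Conditional independences cannot tell which of two variables causes the other. Hoyer et al.~\cite{Hoyer} proposed to prefer $X\to Y$ when the joint distribution admits an additive noise model in this direction only. Peters, Janzing and Sch\"olkopf \cite{Peters} developed the method for discrete variables. We use the following version. Throughout, $X$ has a finite range $\cX$, and $Y$ takes values in an abelian group $G$ of order $m\geq 2$.

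\begin{Def}[additive noise model]
The distribution $p_{X,Y}$ admits an additive noise model with regression function $f:\cX\to G$ if $E:=Y-f(X)$ is statistically independent of $X$. We write $r:=|f(\cX)|$ and
\[
a:=p_{f(X)},\qquad c:=p_E,\qquad q:=p_Y,\qquad \theta:=(a,c).
\]
\end{Def}

In such a model $q$ is the convolution $a*c$, and $\theta$ has $r+m-2$ free parameters. ``Almost every model'' refers to Lebesgue measure on the pairs $(p_X,p_E)$, with $f$ fixed.

Real mechanisms need not have additive noise, so one has to explain why an \emph{arbitrary} mechanism from $Y$ to $X$ should not produce such a distribution. Janzing and Steudel \cite{JS} answered this with the postulate that the conditionals of the true causal graph are algorithmically independent \cite{LemeireD,Algorithmic}. For $\cX=G=\Z_m$ with $m$ prime, non-constant $f$ and computable strictly positive distributions, they proved
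\begin{equation}\label{JSbound}
I(p_Y:p_{X|Y})\geq K(p_Y)-2\log m-O(1).
\end{equation}
Here $K$ is Kolmogorov complexity and $I$ is algorithmic mutual information. In words, the mechanism from $Y$ to $X$ would have to be tuned to all $m-1$ parameters of its input distribution.

This argument assumes that there is no hidden common cause. Once we drop that assumption, the rival of $X\to Y$ is the graph with arrows $Z\to Y$, $Z\to X$ and $Y\to X$.

\begin{Def}[rival explanation]
A $k$-state rival for $p_{X,Y}$ consists of a distribution $\alpha=p_{Y,Z}$ and a conditional $\beta=p_{X|Y,Z}$, where $Z$ ranges over $k$ values, such that
\begin{equation}\label{mix}
p(x,y)=\sum_z \alpha(y,z)\,\beta(x|y,z).
\end{equation}
\end{Def}

Zero probabilities are allowed. The case $k=1$ is the one treated in \cite{JS}. If $\beta$ does not depend on $y$, we have pure confounding.

A sufficiently large confounder defeats the justification. Let $f$ be the identity, draw $Z$ from $c$ and an independent noise term $X'$ from $a$, and set
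\[
Y:=Z+X',\qquad X:=Y-Z.
\]
Here $Y$ causes $X$, and $p_{X,Y}$ is an arbitrary additive noise model from $X$ to $Y$. Yet no tuning is involved: the first mechanism is described by $c$, the second by $a$, and the third has no parameters. The two paths from $Z$ to $X$ cancel, but cancellations with a short description are compatible with algorithmic independence \cite{LemeireJ}.

Could a binary confounder do the same? The observed distribution imposes no obstacle, since (\ref{mix}) can always be solved with $k=1$. Counting parameters does not help either, because already for $k=2$ the distribution $\alpha$ has more of them than $\theta$. We show that nevertheless, for almost every additive noise model, the following holds.
\begin{itemize}
\item A rival with algorithmically independent mechanisms exists if and only if $k\geq r$ (Corollary~\ref{threshold}).
\item If $f$ is surjective and $k\leq m$, any background information that makes the mechanisms independent contains $m-k$ real parameters' worth of information about $\theta$. This is attained, even if the influence of $Z$ is arbitrarily small (Corollary~\ref{threshold} and Theorem~\ref{sharp}).
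\end{itemize}

The earlier results on confounding that we know of restrict the rival. Janzing et al.~\cite{CAN} assume that $X$ and $Y$ both arise from $Z$ by additive noise models. Kaltenpoth and Vreeken \cite{KV} state the algorithmic postulate for graphs with latent variables and implement it for linear factor models; see \cite{Que} for a recent code-length method. Chalupka et al.~\cite{Chalupka} treat discrete variables under particular priors on the mechanisms. The closest result is in \cite{LowC}: if $X$ and $Y$ are independent given $Z$, then $Z$ has at least as many states as the rank of $p_{Y|X}$. That rank is $r$ for almost every additive noise model. The rank argument gives nothing once the arrow $Y\to X$ is present. Our result says that, for algorithmically independent mechanisms, this arrow does not save a single hidden state.

Section~\ref{secAIT} fixes the notion of independence. Section~\ref{secProd} studies sets of mechanisms that can be combined freely, and Section~\ref{secTrans} shows that independent mechanisms are close to such sets. Sections~\ref{secMain} and \ref{secSharp} give the lower bound and the matching construction. Section~\ref{secMarg} shows that the direct analogue of (\ref{JSbound}) breaks down at about half the true threshold.

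\section{Algorithmic independence at finite precision}\label{secAIT}

Almost all distributions are uncomputable, so we describe them up to a finite precision. For a real vector $\xi$, let $[\xi]_N$ be obtained by rounding each coordinate down to a multiple of $2^{-N}$. Let $K$ denote prefix complexity \cite{LV}. Background information is modelled by an oracle $\omega$, for instance the binary expansion of a real vector. We omit $\omega$ when it is trivial. Logarithms are binary, and distances refer to the maximum norm.

\begin{Def}[complexity and mutual information at precision $N$]
\[
K_N(\xi|\omega):=K([\xi]_N|\omega),\qquad
I_N(\xi:\zeta|\omega):=K_N(\xi|\omega)+K_N(\zeta|\omega)-K_N(\xi,\zeta|\omega).
\]
We call $\xi$ and $\zeta$ independent given $\omega$ if $I_N(\xi:\zeta|\omega)=o(N)$.
\end{Def}

This is the vanishing of the mutual dimension of Case and Lutz \cite{CL}. We use three standard facts \cite{LV,CL}. They hold relative to every oracle.
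\begin{itemize}
\item[(K1)] For strings of length $O(N)$, we have $K(s,t)=K(s)+K(t|s)+O(\log N)$.
\item[(K2)] If $F$ is computable and Lipschitz near $\xi$, then $K([F(\xi)]_N\,|\,[\xi]_N)=O(\log N)$. Hence replacing $\xi$ with $F(\xi)$ increases $K_N$ and $I_N$ by at most $O(\log N)$.
\item[(K3)] Almost every $\xi\in\R^d$ is \emph{typical}, meaning that $K_N(\xi)=dN+O(\log N)$. Sub-vectors of a typical vector are typical.
\end{itemize}
One real parameter therefore corresponds to $N$ bits. For the rival graph, the principle of \cite{LemeireD,Algorithmic} takes the following form.

\begin{Post}[independent mechanisms]\label{IM}
A rival is acceptable only if
\[
K_N(p_Z)+K_N(p_{Y|Z})+K_N(p_{X|Y,Z})=K_N(p_Z,p_{Y|Z},p_{X|Y,Z})+o(N).
\]
\end{Post}

By (K2), the postulate implies that $\alpha$ and $\beta$ are independent. Our lower bounds use only this consequence. They therefore cover every acyclic graph of finite-valued variables in which $X$ is not an ancestor of $Y$. To see this, split the nodes into $Y$ with its ancestors, and the rest. Let $Z$ collect the proper ancestors of $Y$ that have a child in the second part. Then $\alpha$ is a polynomial in the conditionals of the first part, and $\beta$ is a polynomial in those of the second.

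If $\alpha$ and $\beta$ are dependent, the framework of \cite{Algorithmic} asks for a causal explanation, such as a common design $\omega$ given which they are independent. We measure the tuning performed by such an $\omega$ through
\begin{equation}\label{tuning}
K_N(\theta)-K_N(\theta|\omega),
\end{equation}
its information about the observed model. Minimizing (\ref{tuning}) is analogous to Wyner's definition of common information \cite{Wyner}.

\section{Mechanisms that can be combined freely}\label{secProd}

We first solve a geometric version of the problem. Suppose that one party chooses $\alpha$ from a set $A$ and another chooses $\beta$ from a set $B$, and that \emph{every} combination yields an additive noise model. How many models can they reach?

In this section $\cX=G$ and $f$ is the identity. We regard $\alpha$ and $\beta$ as points of the cubes $\cA:=[0,1]^{mk}$ and $\cB:=[0,1]^{m^2k}$. With $p$ given by (\ref{mix}), the formulas
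\[
a(x)=\sum_y p(x,y),\qquad c(e)=\sum_x p(x,x+e)
\]
define a polynomial map $\theta(\alpha,\beta)=(a,c)$. Let $g(\alpha,\beta)$ be the vector of the polynomials
\begin{equation}\label{gdef}
\sum_{y,z}\alpha(y,z)-1,\qquad \sum_x\beta(x|y,z)-1,\qquad p(x,y)-a(x)c(y-x).
\end{equation}
Its zeros in $\cA\times\cB$ are the $k$-state rivals for additive noise models.

\begin{Def}[regular parameters]
A pair $(a,c)$ is regular if $c$ is strictly positive, no Fourier coefficient of $a*c$ vanishes, and for some $y_0$ the function $x\mapsto a(x)/c(y_0-x)$ has a unique maximizer.
\end{Def}

These conditions define an open semi-algebraic set $\cO\subset\R^{2m}$. For every $f$, almost every model is regular, since the exceptions lie in finitely many proper algebraic subsets of the parameter space.

We need the following theorem of Rosenlicht \cite{Rosenlicht}: \emph{if $V$ and $W$ are irreducible complex algebraic varieties, every algebraic function on $V\times W$ that is regular everywhere and has no zero is the product of such a function on $V$ and such a function on $W$.} We also use three facts on semi-algebraic sets. For the first two see \cite{BCR}, and for the third see \cite[Chapter~5]{YC}.
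\begin{itemize}
\item[(S1)] A semi-algebraic set is a finite union of connected semi-algebraic analytic manifolds. If the differential of a polynomial map has rank at most $d$ on a semi-algebraic manifold, the image has dimension at most $d$.
\item[(S2)] If a semi-algebraic function $\rho(\epsilon)$ tends to $0$ as $\epsilon\downarrow0$, there is an integer $C_0$ with $\rho(\epsilon)<\epsilon^{1/C_0}$ for small $\epsilon$.
\item[(S3)] In a semi-algebraic family of subsets of a bounded set, each member of dimension at most $d$ is covered by $O(\rho^{-d})$ balls of radius $\rho\leq1$, uniformly over the family.
\end{itemize}

\begin{Thm}[models reached by a product set]\label{prod}
If $A\subset\cA$ and $B\subset\cB$ are semi-algebraic and $g=0$ on $A\times B$, then
\[
\dim\big(\theta(A\times B)\cap\cO\big)\leq m+k-2.
\]
\end{Thm}

\noindent
Proof: By (S1) we may assume that $A$ and $B$ are connected analytic manifolds. It suffices to bound the rank of $d\theta$ at a point $(\alpha_0,\beta_0)$ where $\theta(\alpha_0,\beta_0)=(a,c)$ is regular. We write $(a_{\alpha,\beta},c_{\alpha,\beta})$ for the value of $\theta$ at other points.

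\medskip\noindent
\emph{Step 1: changing $\beta$ moves a convolution factor between signal and noise.}
The complex Zariski closures $\bar A$ and $\bar B$ are irreducible, because the analytic functions on a connected manifold form an integral domain. For each character $\chi$ of $G$, the Fourier coefficients satisfy
\begin{equation}\label{four}
\hat a_{\alpha,\beta}(\chi)\,\hat c_{\alpha,\beta}(\chi)=\sum_{y,z}\alpha(y,z)\chi(y)
\end{equation}
on $A\times B$. This polynomial identity extends to $\bar A\times\bar B$, and its right-hand side depends only on $\alpha$. Let $A_\chi$ be the Zariski open subset of $\bar A$ where the right-hand side is non-zero. It contains $\alpha_0$ by regularity. The function $\hat a_{\alpha,\beta}(\chi)$ has no zero on $A_\chi\times\bar B$, so it factorizes there by Rosenlicht's theorem.

Define $v_\beta:G\to\R$ by $\hat v_\beta:=\hat a_{\alpha_0,\beta}/\hat a$, and let $v_\beta^{-1}$ be its convolution inverse. The factorization and (\ref{four}) give
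\begin{equation}\label{fact}
a_{\alpha,\beta}=a_{\alpha,\beta_0}*v_\beta,\qquad c_{\alpha,\beta}=c_{\alpha,\beta_0}*v_\beta^{-1}
\end{equation}
for all $\beta\in B$ and all $\alpha\in A$ near $\alpha_0$. The entries of $v_\beta$ sum to $1$, and $v_{\beta_0}$ is the point mass at $0$. Let $H$ be the space of derivatives of $v_\beta$ along tangent vectors of $B$ at $\beta_0$. Then $\sum_jh(j)=0$ for all $h\in H$, and
\begin{equation}\label{dimB}
\dim d\theta(T_{\beta_0}B)\leq\dim H.
\end{equation}

\medskip\noindent
\emph{Step 2: changes of $\alpha$ that leave $p_{Z|y_0}$ fixed.}
Choose $y_0$ as in the definition of regularity, and put $b(x):=c(y_0-x)>0$. Let $T_0$ consist of those $\dot\alpha\in T_{\alpha_0}A$ for which
\[
\dot\alpha(y_0,\cdot)=\lambda\,\alpha_0(y_0,\cdot)\quad\text{for some }\lambda\in\R.
\]
Since $\alpha_0(y_0,\cdot)$ is a non-zero vector in $\R^k$, the codimension of $T_0$ is at most $k-1$, and $\lambda$ is linear in $\dot\alpha$.

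Let $\dot\alpha\in T_0$ and $(\dot a,\dot c):=d\theta(\dot\alpha)$. By (\ref{mix}), the derivative of $p(x,y_0)$ along $\dot\alpha$ equals $\lambda p(x,y_0)$ \emph{for every} $\beta\in B$. With (\ref{fact}), this reads
\begin{equation}\label{allbeta}
(\dot a*v_\beta)(x)\,(c*v_\beta^{-1})(y_0-x)+(a*v_\beta)(x)\,\big((\dot c-\lambda c)*v_\beta^{-1}\big)(y_0-x)=0.
\end{equation}
Define $\phi:G\to\R$ by $(\dot c-\lambda c)(y_0-x)=-\phi(x)b(x)$. Setting $\beta=\beta_0$ in (\ref{allbeta}) gives $\dot a=\phi a$. Let $F$ be the linear space of all functions $\phi$ obtained in this way.

The entries of $\dot a$ sum to zero, so $F$ contains no non-zero constant. The entries of $\dot c$ also sum to zero, so $\phi=0$ implies $\lambda=0$ and $(\dot a,\dot c)=0$. Therefore
\begin{equation}\label{dimA}
\dim d\theta(T_{\alpha_0}A)\leq \dim F+k-1.
\end{equation}

\medskip\noindent
\emph{Step 3: the spaces $F$ and $H$ are orthogonal.}
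We differentiate (\ref{allbeta}) at $\beta_0$. If $v_\beta$ has derivative $h$, then $v_\beta^{-1}$ has derivative $-h$, and we obtain
\[
\sum_j h(j)\Big[a(x-j)b(x)\big(\phi(x-j)-\phi(x)\big)+a(x)b(x+j)\big(\phi(x+j)-\phi(x)\big)\Big]=0.
\]
Take for $x$ the unique maximizer $x_0$ of $a/b$, replace $j$ with $-j$ in the first summand, and divide by $a(x_0)>0$. For all $h\in H$ and $\phi\in F$ this gives
\begin{equation}\label{orth}
\sum_{j\neq0} b(x_0+j)\,\big[h(j)+\gamma_jh(-j)\big]\,\big[\phi(x_0+j)-\phi(x_0)\big]=0,
\end{equation}
where
\[
\gamma_j:=\frac{a(x_0+j)/b(x_0+j)}{a(x_0)/b(x_0)}\in[0,1).
\]
The first bracket defines an injective linear map from $H$ to $\R^{m-1}$. Indeed, if it vanishes for all $j\neq0$, choosing $j\neq0$ with maximal $|h(j)|$ shows that $h$ vanishes off $0$. Then $h=0$, since its entries sum to zero. The second bracket defines an injective linear map from $F$ to $\R^{m-1}$, because $F$ contains no non-zero constant. By (\ref{orth}), the two images are orthogonal for a positive definite inner product. Hence $\dim F+\dim H\leq m-1$. Adding (\ref{dimB}) and (\ref{dimA}) completes the proof. $\Box$

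\section{From algorithmic independence to product sets}\label{secTrans}

Postulate~\ref{IM} concerns a single pair $(\alpha,\beta)$. This pair need not be typical for any parametric family, and no sets $A$ and $B$ come with it. We now construct such sets. The combinatorial counterpart of this step is the existence of large complete bipartite subgraphs in dense semi-algebraic graphs, cf.~\cite{Alon}.

Nothing in this section depends on additive noise. Let $\cA$ and $\cB$ be any unit cubes, and let $g$ and $\theta$ be any polynomial maps on $\cA\times\cB$ with rational coefficients. Let $\psi(\beta)\in\R^L$ list all monomials in $\beta$ up to the degree of $g$, including $1$. Then $g(\alpha,\beta)$ is linear in $\psi(\beta)$. For a list $\ell=(\beta_i)$ of at most $L$ points of $\cB$, put
\begin{align*}
A(\ell,\epsilon)&:=\{\alpha\in\cA:\ \|g(\alpha,\beta_i)\|\leq\epsilon\text{ for all }i\},\\
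B(\ell)&:=\Big\{\beta\in\cB:\ \psi(\beta)=\sum_i\lambda_i\psi(\beta_i)\text{ for some }\lambda_i\in[-1,1]\Big\}.
\end{align*}
We call $R(\ell,\epsilon):=A(\ell,\epsilon)\times B(\ell)$ a rectangle. It is compact, and $\|g\|\leq L\epsilon$ on it.

Every compact set $B\subset\cB$ lies in $B(\ell)$ for some list $\ell$ of its own elements. To find $\ell$, choose in $\psi(B)$ a basis of its span with maximal volume. By Cramer's rule, every element of $\psi(B)$ has coefficients in $[-1,1]$ in this basis. We call such an $\ell$ a \emph{spanning list} of $B$. The empty set has the empty spanning list.

\begin{Lem}[approximate rectangles are close to exact ones]\label{approx}
There is an integer $C_0$ such that, for all sufficiently small $\epsilon$ and every list $\ell$, there is a list $\ell'$ for which $R(\ell,\epsilon)$ lies in the $\epsilon^{1/C_0}$-neighbourhood of $R(\ell',0)$.
\end{Lem}

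\noindent
Proof: Let $\rho(\epsilon)$ be the infimum of all $\rho>0$ such that each $R(\ell,\epsilon)$ lies in the $\rho$-neighbourhood of some $R(\ell',0)$. By quantifier elimination, this function is semi-algebraic where it is finite. By (S2), it suffices to show that it tends to $0$.

Otherwise there are $\rho>0$, $\epsilon_i\to0$ and non-empty rectangles $R(\ell_i,\epsilon_i)$, none of which lies in the $\rho$-neighbourhood of any $R(\ell',0)$. Along a subsequence, their factors converge in Hausdorff distance to compact sets $A$ and $B$. By continuity, $g=0$ on $A\times B$. If $\ell'$ is a spanning list of $B$, then $A\times B\subset R(\ell',0)$. This is a contradiction for large $i$. $\Box$

\medskip
In the next two lemmas, grid points are points of $\cA$ or $\cB$ whose coordinates are multiples of $2^{-n}$. We fix grid points $s\in\cA$ and $t\in\cB$ and put
\[
\delta:=\max\{0,\,K(s)+K(t)-K(s,t)\}.
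\]
All complexities may be relative to an oracle, and the constants do not depend on it. The first lemma uses the device of cutting an enumeration into blocks, which is standard in algorithmic statistics \cite{VS}.

\begin{Lem}[one of the two points lies in a small simple set]\label{stoch}
After possibly exchanging the roles of $s$ and $t$, there is a set $T\ni t$ of grid points with $|T|\leq2^{K(t)}$ and $K(T)\leq\delta+O(\log n)$.
\end{Lem}

\noindent
Proof: Run all programs in parallel. We may assume that some shortest program for $t$ halts no later than every shortest program for $s$. Put $j:=K(t)$ and $\Delta:=\delta+\lceil\kappa\log n\rceil$, with a large constant $\kappa$. If $\Delta\geq j$, take $T=\{t\}$.

Otherwise list the grid points of $\cB$ that are produced by programs of length at most $j$, in order of appearance and without repetition. There are at most $2^j$ of them. Cut the list into consecutive blocks of size $2^{j-\Delta}$.

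Suppose that $t$ lies in a block that is never completed. From $s$ and the numbers $n,K(s),j,\Delta$ we can compute the list up to the moment when the first shortest program for $s$ halts. The point $t$ lies in the last block of this initial segment. Thus $K(t|s)\leq j-\Delta+O(\log n)$, with a constant independent of $\kappa$. But (K1) gives
\begin{equation}\label{low}
K(t|s)\geq j-\delta-O(\log n),
\end{equation}
a contradiction for large $\kappa$. So the block $T$ containing $t$ is completed. It can be computed from $n,j,\Delta$ and its index, which takes $\Delta$ bits. $\Box$

\begin{Lem}[independent solutions lie in a simple rectangle]\label{rect}
Let $\epsilon=C_12^{-n}$ for a fixed integer $C_1$, and assume $\|g(s,t)\|\leq\epsilon$. After possibly exchanging the roles of $\cA$ and $\cB$, there is a list $\ell$ of grid points with
\[
(s,t)\in R(\ell,\epsilon),\qquad K(\ell)\leq(2L+1)\delta+O(\log n).
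\]
\end{Lem}

\noindent
Proof: Take $T$ from Lemma~\ref{stoch}. Put $j:=K(t)$ and $\Delta:=2\delta+\lceil\kappa\log n\rceil$, with a new large constant $\kappa$. For each grid point $s'\in\cA$ and each list $\ell$ of at most $L$ elements of $T$, define
\[
W(s',\ell):=\{t'\in T:\ \|g(s',t')\|\leq\epsilon,\ t'\notin B(\ell)\}.
\]
Membership in $B(\ell)$ is decidable for rational data, so these sets can be computed. There are $2^{O(n)}$ of them. By the union bound, a random sample of $O(n2^\Delta)$ elements of $T$ has positive probability of meeting all those of size at least $2^{-\Delta}|T|$. Let $J\subset T$ be the first set of minimal size with this property. It is computable from $T,n,\Delta$.

Let $\ell$ be the first spanning list of $\{t'\in J:\|g(s,t')\|\leq\epsilon\}$. Then $s\in A(\ell,\epsilon)$. Describing the entries of $\ell$ by their positions in $J$ gives
\[
K(\ell)\leq K(T)+L\Delta+O(\log n)\leq(2L+1)\delta+O(\log n).
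\]
It remains to show that $t\in B(\ell)$. By the choice of $\ell$, the set $W(s,\ell)$ is disjoint from $J$, so it has fewer than $2^{j-\Delta}$ elements. It is computable from $s,T,n,\Delta$. If it contained $t$, we would have
\[
K(t|s)\leq K(T)+j-\Delta+O(\log n)\leq j-\delta-\kappa\log n+O(\log n).
\]
For large $\kappa$ this contradicts (\ref{low}). Hence $t\notin W(s,\ell)$, which means $t\in B(\ell)$. $\Box$

\begin{Thm}[product sets control independent mechanisms]\label{transfer}
Let $\cO$ be an open semi-algebraic set and $d\geq0$. Assume that $\dim(\theta(A\times B)\cap\cO)\leq d$ whenever $A$ and $B$ are semi-algebraic and $g=0$ on $A\times B$. Then there is an integer $C$ with the following property. If $\cC\subset\cO$ is compact, $\theta(\alpha,\beta)\in\cC$ and $\|g(\alpha,\beta)\|\leq2^{-CN}$, then
\[
K_N(\theta(\alpha,\beta)|\omega)\leq dN+C\,I_{CN}(\alpha:\beta|\omega)+O(\log N).
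\]
The implied constant may depend on $\cC$, but not on $\alpha$, $\beta$ or $\omega$.
\end{Thm}

\noindent
Proof: Choose $C$ larger than $C_0$ and $2L+1$, for both assignments of the roles of $\cA$ and $\cB$. We may assume that $N$ is large. Put $n:=CN$, $s:=[\alpha]_n$ and $t:=[\beta]_n$. Since $g$ is Lipschitz, $\|g(s,t)\|\leq\epsilon:=C_12^{-n}$ for a fixed integer $C_1$. Lemma~\ref{rect} provides a rectangle $R(\ell,\epsilon)$ containing $(s,t)$ with
\[
K(\ell|\omega)\leq C\,I_{CN}(\alpha:\beta|\omega)+O(\log N).
\]
Fix a finite union $\cC'\subset\cO$ of closed rational boxes whose interior contains $\cC$. Let $P$ be the set of all $[\theta(s',t')]_N$, where $(s',t')$ runs over the grid points of $R(\ell,\epsilon)$ with $\theta(s',t')\in\cC'$. The set $P$ is computable from $\ell$ and $N$, and it contains a point within $O(2^{-N})$ of $\theta(\alpha,\beta)$. It therefore suffices to prove $|P|=O(2^{dN})$.

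Take $\ell'$ from Lemma~\ref{approx}. We have $\epsilon^{1/C_0}=o(2^{-N})$, the map $\theta$ is Lipschitz, and $\cC'$ has positive distance from the complement of $\cO$. Hence $P$ lies within distance $O(2^{-N})$ of $\theta(R(\ell',0))\cap\cO$. As $\ell'$ varies, these sets form a semi-algebraic family, and each has dimension at most $d$ by assumption. By (S3), each is covered by $O(2^{dN})$ balls of radius $2^{-N}$. The points of $P$ are $2^{-N}$-separated, so $|P|=O(2^{dN})$. $\Box$

\section{The dependence forced by a small confounder}\label{secMain}

We can now prove the main inequality. Like Theorem~3 of \cite{JS}, it allows a small statistical dependence between $X$ and the residual $E=Y-f(X)$.

\begin{Thm}[complexity of the models that a rival can generate]\label{main}
For every $G$ and $k$ there is an integer $C$ with the following property. Let $(\alpha,\beta)$ be a $k$-state rival for $p_{X,Y}$, and let $f:\cX\to G$ be such that $\theta=(p_{f(X)},p_E)$ is regular. If the Shannon mutual information of $X$ and $E$ is at most $4^{-CN}$, then for every oracle $\omega$
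\begin{equation}\label{mainineq}
K_N(\theta|\omega)\leq(m+k-2)N+C\,I_{CN}(\alpha:\beta|\omega)+O(\log N).
\end{equation}
For given $G$, $k$ and $\cX$, the implied constant is uniform over all rivals, all oracles, and all $\theta$ in a compact set of regular pairs. For an exact additive noise model, (\ref{mainineq}) holds for all $N\geq2$.
\end{Thm}

\noindent
Proof: Replace $X$ with $f(X)$, and $\beta$ with the induced conditional of $f(X)$. This leaves $\theta$ unchanged and does not increase the Shannon information. By (K2), it increases $I_{CN}(\alpha:\beta|\omega)$ by at most $O(\log N)$. We are now in the setting of Section~\ref{secProd}. Pinsker's inequality gives $\|g(\alpha,\beta)\|\leq2^{-CN}$ for the polynomials (\ref{gdef}). By Theorem~\ref{prod}, we can apply Theorem~\ref{transfer} with $d=m+k-2$. $\Box$

\begin{Cor}[exact threshold]\label{threshold}
Let $f$ take $r$ values. For almost every additive noise model the following holds.
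\begin{itemize}
\item[(a)] If $k<r$, every $k$-state rival satisfies
\[
I_N(\alpha:\beta)\geq \frac{r-k}{C^2}\,N-O(\log N).
\]
\item[(b)] If the two parts of a $k$-state rival are independent given $\omega$, then
\[
K_N(\theta)-K_N(\theta|\omega)\geq(r-k)N-o(N).
\]
\item[(c)] A $k$-state rival satisfying Postulate~\ref{IM} exists if and only if $k\geq r$.
\end{itemize}
\end{Cor}

\noindent
Proof: Let $w:=p_{X|f(X)}$. For almost every model, $\theta$ is regular and the free coordinates of $(a,c,w)$ form a typical vector. In particular,
\[
K_N(\theta)=(r+m-2)N+O(\log N).
\]
Together with (\ref{mainineq}) this gives (b), and it gives (a) at precisions divisible by $C$. A bounded change of $N$ changes $I_N$ by $O(\log N)$, so (a) holds at all precisions.

The ``only if'' part of (c) follows from (a). For the converse take $Z=f(X)$, adding unused states if necessary. The three mechanisms are then described by $a$, $c$ and $w$, so they satisfy the postulate. $\Box$

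\medskip
The exceptional null set does not depend on the rival, which may be designed with full knowledge of $p_{X,Y}$. Outside this set, the mechanisms $p_X$ and $p_{Y|X}$ of the hypothesis $X\to Y$ are independent. The postulate thus accepts $X\to Y$ and rejects every rival with fewer than $r$ states.

The result also has a form that does not mention algorithms.

\begin{Cor}[arbitrary independent priors]\label{bayes}
Let $\alpha$ and $\beta$ be drawn independently from arbitrary probability measures $\mu$ and $\nu$. There is a set $\Theta$ of Hausdorff dimension at most $m+k-2$ such that, almost surely, if (\ref{mix}) admits an additive noise model with regular $\theta$, then $\theta\in\Theta$.
\end{Cor}

\noindent
Proof: Let $\mu_N$ and $\nu_N$ be the probabilities of the realized values of $[\alpha]_N$ and $[\beta]_N$. Let $\omega$ encode the measures of all dyadic cells. The coding theorem gives
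\[
K_N(\alpha|\omega)+K_N(\beta|\omega)\leq-\log(\mu_N\nu_N)+O(\log N).
\]
By Kraft's inequality, the event $K_N(\alpha,\beta|\omega)<-\log(\mu_N\nu_N)-2\log N$ has probability at most $N^{-2}$. By the Borel--Cantelli lemma, $I_N(\alpha:\beta|\omega)=O(\log N)$ almost surely. By Theorem~\ref{main} we can take
\[
\Theta:=\{\theta:\ \limsup_N K_N(\theta|\omega)/N\leq m+k-2\}.
\]
This set has the stated dimension, because for every $d$ at most $2^{dN}$ cells of side $2^{-N}$ have complexity at most $dN$. $\Box$

\section{Weak confounders attain the bound}\label{secSharp}

The rivals with $k=r$ seen so far use a confounder that copies the signal or the noise. One might hope that at least weak confounding is harmless. The next theorem shows that it is not, and that Corollary~\ref{threshold}(b) is sharp for every $k$ when $f$ is surjective.

\begin{Thm}[each hidden state saves one parameter]\label{sharp}
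Let $f$ be surjective, $1\leq k\leq m$ and $\eta>0$. Almost every additive noise model has a strictly positive $k$-state rival with the following properties.
\begin{itemize}
\item[(a)] The confounder $Z$ is uniformly distributed, and for all $x,y,z$
\[
|p(z|y)-1/k|<\eta,\qquad |\beta(x|y,z)-p(x|y)|<\eta.
\]
\item[(b)] For a list $\omega$ of $m-k$ of the probabilities $p_Y(y)$,
\[
I_N(\alpha:\beta|\omega)=O(\log N),\qquad K_N(\theta)-K_N(\theta|\omega)=(m-k)N+O(\log N).
\]
\item[(c)] $I_N(\alpha:\beta)\leq(m-k)N+O(\log N)$.
\end{itemize}
\end{Thm}

\noindent
Proof: The idea is to let $p_{Z|Y}$ carry $k-1$ coordinates of $q$ to the mechanism of $X$. We first take $f$ to be the identity, and assume that the model is regular and strictly positive. Then $a$ has a convolution inverse. For $h:G\to\R$ put
\[
(\Lambda h)(x,y):=a(x)\,(a^{-1}*h)(y-x).
\]
The linear map $\Lambda$ depends only on $a$. It satisfies $\Lambda q=p_{X,Y}$ and $\sum_x(\Lambda h)(x,y)=h(y)$.

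Let $Z$ range over a fixed set $S\subset G$ of size $k$, and let $\omega$ list the values of $q$ outside $S$. Choose a positive distribution $q_0$ that equals $q$ outside $S$ and is rational at $k-1$ points of $S$. It can be taken arbitrarily close to $q$, and it is an affine function of $\omega$ with rational coefficients. The difference $\tau:=q-q_0$ is supported on $S$ and has sum zero. With $\one_z$ denoting the point mass at $z$, define
\[
\pi(x|y):=\frac{(\Lambda q_0)(x,y)}{q_0(y)},\qquad
D_z(x,y):=(\Lambda\one_z)(x,y)-\one_z(y)\pi(x|y),\qquad
\bar D:=\frac1k\sum_{z\in S}D_z.
\]
Then $\sum_x\pi(x|y)=1$ and $\sum_xD_z(x,y)=0$. Put $\sigma(0):=1-m$ and $\sigma(y):=1$ for $y\neq0$. For a positive integer $M$, set
\[
\alpha(y,z):=\frac{q(y)}k+M\sigma(y)\tau(z),\qquad
\beta(x|y,z):=\pi(x|y)+\frac{D_z(x,y)-\bar D(x,y)}{M\sigma(y)}.
\]
Since $\sigma$ and $\tau$ have sum zero, the marginals of $\alpha$ are $q$ and the uniform distribution. Also $\sum_x\beta(x|y,z)=1$. In (\ref{mix}) the cross terms vanish, and
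\begin{align*}
\sum_z\alpha(y,z)\beta(x|y,z)&=q(y)\pi(x|y)+\sum_z\tau(z)D_z(x,y)\\
&=q_0(y)\pi(x|y)+(\Lambda\tau)(x,y)=(\Lambda q)(x,y)=p(x,y).
\end{align*}
As $q_0\to q$, the $D_z$ stay bounded, $\pi\to p_{X|Y}$ and $\tau\to0$. Choosing first $M$ large and then $q_0$ close to $q$ therefore gives strict positivity and (a). For general surjective $f$, apply this construction to $f(X)$ and then draw $X$ from $w=p_{X|f(X)}$. This preserves both properties.

Let $\xi$ list $k-1$ of the values of $q$ on $S$. On the regular strictly positive models, $(w,a,\xi,\omega)$ is a smooth system of coordinates, since $c=a^{-1}*q$. Here and below we keep only the free entries of $w$ and $a$. By (K3) and Fubini's theorem, for almost every model this vector is typical, and $(w,a,\xi)$ is typical relative to the oracle $\omega$. In particular,
\[
K_N(\theta)=(2m-2)N+O(\log N),\qquad K_N(\theta|\omega)=(m+k-2)N+O(\log N).
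\]
Now $\alpha$ is a function of $(\xi,\omega)$ and $\beta$ is a function of $(w,a,\omega)$. Both functions are rational, have rational coefficients, and are smooth at the point in question. The two argument vectors share $(m-k)N+O(\log N)$ bits, and they share $O(\log N)$ bits given $\omega$. Statements (b) and (c) follow from (K2). $\Box$

\medskip
We may also fix $\omega$ at a suitable rational value and choose the remaining coordinates typically. As $p_Z$ is uniform, this gives regular models with
\[
K_N(\theta)=(m+k-2)N+O(\log N)
\]
that have a $k$-state rival satisfying Postulate~\ref{IM}. So the coefficient $m+k-2$ in (\ref{mainineq}) is optimal even without an oracle.

For $k=m$, the rival of Theorem~\ref{sharp} satisfies the postulate for almost every model. Setting $Y$ to $y$ by intervention then gives $X$ a distribution within $\eta$ of $p_{X|y}$, whereas intervening on $X$ has no effect on $Y$. Nearly all of the observed dependence is causal, in the direction opposite to the inferred one. Requiring a smaller $\eta$ only lengthens the descriptions of $M$ and of the rational entries of $q_0$, and these do not grow with $N$.

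\section{Information shared with the observed marginal}\label{secMarg}

Inequality (\ref{JSbound}) is proved by reconstructing $p_Y$ from the mechanism that generates $X$. The same idea gives an explicit constant in Corollary~\ref{threshold}(a) for $k\leq m/2$. For odd $m$, we show that it can go no further.

\begin{Prop}[range of the direct argument]\label{direct}
Let $\cX=G=\Z_m$ and let $f$ be the identity. For almost every additive noise model, every $k$-state rival satisfies
\[
I_N(p_Y:\beta)\geq(m+1-2k)N-O(\log N).
\]
If $m$ is odd, there is a rival with $k=(m+1)/2$ and $I_N(p_Y:\beta)=O(\log N)$.
\end{Prop}

\noindent
Proof: From $\beta$ and the $2(k-1)$ free parameters of $p_{Z|Y=0}$ and $p_{Z|Y=1}$ we obtain $p(x|0)$ and $p(x|1)$. Their ratio is
\[
\frac{p(x|1)}{p(x|0)}=\frac{q(0)}{q(1)}\cdot\frac{c(1-x)}{c(-x)}.
\]
The last factor has product $1$ over $x$, so $q(0)/q(1)$ is the geometric mean of the left-hand side. This determines $c$, then $a(x)\propto p(x|0)/c(-x)$, and finally $q$. All these steps are computable and locally Lipschitz. Hence $K([q]_N\,|\,[\beta]_N)\leq2(k-1)N+O(\log N)$. Since $K_N(q)=(m-1)N+O(\log N)$ almost everywhere, the first claim follows from (K1).

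For odd $m$, let $(X,Y,Z)$ have the distribution obtained by setting $Z:=\{X-E,\,E-X\}$. This variable has $(m+1)/2$ values. Together, $Y$ and $Z$ determine the unordered pair $\{X,E\}$, and conversely. If this pair is $\{x,x'\}$ with $x\neq x'$, then $X=x$ has conditional probability $\lambda(x)/(\lambda(x)+\lambda(x'))$, where $\lambda:=a/c$. So $\beta$ is a rational function of the $m-1$ non-trivial entries of $\lambda/\lambda(0)$.

Consider the map $(a,c)\mapsto(q,\lambda/\lambda(0))$ at a strictly positive point with $a=c$ and $\hat a$ nowhere zero. A tangent vector that fixes the second component has $\dot a-\dot c$ proportional to $a$, and hence $\dot a=\dot c$. If it also fixes $q$, then $2a*\dot a=0$, so it is zero. The Jacobian determinant is a rational function, so it is non-zero almost everywhere. Therefore $(q,\lambda/\lambda(0))$ is typical for almost every model, and (K2) gives the second claim. $\Box$

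\medskip
For $(m+1)/2\leq k<m$, the mechanism of $X$ can thus be independent of $p_Y$. By Corollary~\ref{threshold}, it still cannot be independent of the unobserved distribution $p_{Y,Z}$.

\section{Conclusions}

On finite abelian groups, the algorithmic justification of additive noise inference extends to hidden confounders with arbitrary mechanisms, as long as they have fewer states than $f(X)$. From that size on it fails. For surjective $f$, the necessary tuning falls linearly from $m-1$ real parameters at $k=1$ to none at $k=m$. This count depends on the number of hidden states and is the same however weak the confounding is required to be.

The exact value $m-k$ refers to the tuning (\ref{tuning}). Mutual information cannot always be embodied in a third object (see \cite{Rom} for algebraic examples), and we have not determined the smallest possible rate of $I_N(\alpha:\beta)$ itself. For $G=\Z_m$ and bijective $f$, our results place it between $\max\{m+1-2k,\,(m-k)/C^2\}$ and $m-k$, where $C$ is not explicit. For non-surjective $f$ we have determined the threshold, but only a lower bound on the tuning. We have not treated real-valued variables.

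Theorem~\ref{transfer} applies to any polynomial constraint on an observed distribution. To show that independent mechanisms cannot produce typical distributions with such a constraint, it is enough to bound the dimension reached by product sets of mechanisms.

\begin{thebibliography}{99}

\bibitem{Alon}
N.~Alon, J.~Pach, R.~Pinchasi, R.~Radoi\v{c}i\'c, and M.~Sharir.
Crossing patterns of semi-algebraic sets.
{\em J. Combin. Theory Ser. A}, 111:310--326, 2005.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F.~Roy.
{\em Real Algebraic Geometry}. Springer, 1998.

\bibitem{CL}
A.~Case and J.~H.~Lutz.
Mutual dimension.
{\em ACM Trans. Comput. Theory}, 7(3), 2015. arXiv:1410.4135.

\bibitem{Chalupka}
K.~Chalupka, F.~Eberhardt, and P.~Perona.
Estimating causal direction and confounding of two discrete variables.
arXiv:1611.01504, 2016.

\bibitem{Hoyer}
P.~Hoyer, D.~Janzing, J.~Mooij, J.~Peters, and B.~Sch\"olkopf.
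Nonlinear causal discovery with additive noise models.
In {\em Advances in Neural Information Processing Systems 21}, 2009.

\bibitem{CAN}
D.~Janzing, J.~Peters, J.~Mooij, and B.~Sch\"olkopf.
Identifying confounders using additive noise models.
In {\em Uncertainty in Artificial Intelligence}, 2009.

\bibitem{Algorithmic}
D.~Janzing and B.~Sch\"olkopf.
Causal inference using the algorithmic Markov condition.
{\em IEEE Trans. Inf. Theory}, 56(10):5168--5194, 2010.

\bibitem{LowC}
D.~Janzing, E.~Sgouritsa, O.~Stegle, J.~Peters, and B.~Sch\"olkopf.
Detecting low-complexity unobserved causes.
In {\em Uncertainty in Artificial Intelligence}, 2011. arXiv:1202.3737.

\bibitem{JS}
D.~Janzing and B.~Steudel.
Justifying additive-noise-model based causal discovery via algorithmic information theory.
arXiv:0910.1691, 2009.

\bibitem{KV}
D.~Kaltenpoth and J.~Vreeken.
We are not your real parents: Telling causal from confounded using MDL.
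arXiv:1901.06950, 2019.

\bibitem{LemeireD}
J.~Lemeire and E.~Dirkx.
Causal models as minimal descriptions of multivariate systems.
Manuscript, 2007.

\bibitem{LemeireJ}
J.~Lemeire and D.~Janzing.
Replacing causal faithfulness with algorithmic independence of conditionals.
{\em Minds and Machines}, 23:227--249, 2013.

\bibitem{LV}
M.~Li and P.~Vit\'anyi.
{\em An Introduction to Kolmogorov Complexity and its Applications}. Springer, 1997.

\bibitem{Peters}
J.~Peters, D.~Janzing, and B.~Sch\"olkopf.
Causal inference on discrete data using additive noise models.
{\em IEEE Trans. Pattern Anal. Mach. Intell.}, 33(12):2436--2450, 2011.

\bibitem{Que}
Z.~Que, S.~Matsushima, and K.~Yamanishi.
LNML-based causal discovery with latent confounders: Theory and experiments.
arXiv:2607.04133, 2026.

\bibitem{Rom}
A.~Romashchenko.
Algebraic barriers to halving algorithmic information quantities in correlated strings.
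arXiv:2504.14408, 2025.

\bibitem{Rosenlicht}
M.~Rosenlicht.
Toroidal algebraic groups.
{\em Proc. Amer. Math. Soc.}, 12:984--988, 1961.

\bibitem{VS}
N.~Vereshchagin and A.~Shen.
Algorithmic statistics: Forty years later.
In {\em Computability and Complexity}, Lecture Notes in Computer Science 10010. Springer, 2017.

\bibitem{Wyner}
A.~Wyner.
The common information of two dependent random variables.
{\em IEEE Trans. Inf. Theory}, 21(2):163--179, 1975.

\bibitem{YC}
Y.~Yomdin and G.~Comte.
{\em Tame Geometry with Application in Smooth Analysis}.
Lecture Notes in Mathematics 1834. Springer, 2004.

\end{thebibliography}

\end{document}
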